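\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\bW}{\mathbf W}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{Stochastic representation for one-sided bounded solutions of coupled HJB-Isaacs equations with jumps:\\ Widder's theorem and its failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a viscosity solution of a system of coupled Hamilton-Jacobi-Bellman-Isaacs equations with jumps must be the value of the associated game once it is bounded from one side. For the heat equation this is Widder's theorem. We consider uniformly parabolic systems with Lipschitz coefficients and data. The drift, diffusion and jumps are bounded, the jump coefficient does not depend on time, and each coupling is strictly increasing or absent. For an arbitrary L\'evy measure we prove that the answer is yes for all solutions growing at most like $\exp(Ce^{\varepsilon_0|x|})$, where $\varepsilon_0>0$ is a structural constant. The proof rests on a Harnack inequality for global solutions that has no tail term. No growth condition is needed if the L\'evy measure is finite, the diffusion coefficient is uncontrolled, and the jumps can be steered in fewer than two dimensions, as is always the case on the line. In general the answer is no. For every $n\ge2$ there is a compact set $U\subset\R^n$ such that
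$\partial_tW+\Delta W+\max_{u\in U}[W(t,x+u)-W(t,x)]=0$
has a positive classical solution with zero terminal value. This shows that the threshold two is sharp and, for $n\ge3$, that the doubly exponential scale is sharp.
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$, compact metric spaces $U$, $V$ and the index set $\mathbf M=\{1,\dots,m\}$. This paper concerns the following system for $\bW=(W_1,\dots,W_m)$ on $[0,T]\times\R^n$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tW_i+\sup_{u\in U}\inf_{v\in V}\Big\{b_i\cdot DW_i+\tfrac12\tr(\sigma_i\sigma_i^*D^2W_i)+B^i_{u,v}W_i\\
&\hspace{3.5cm}+f_i\big(t,x,\bW,DW_i\sigma_i,C^i_{u,v}W_i,u,v\big)\Big\}=0,\\
&W_i(T,x)=\Phi_i(x),\qquad i\in\mathbf M.
\end{aligned}\right.
\end{equation}
Here $b_i$, $\sigma_i$ depend on $(t,x,u,v)$ and, with $\gamma_i=\gamma_i(x,u,v,e)$,
\begin{align*}
B^i_{u,v}W_i&=\int_E\big[W_i(t,x+\gamma_i)-W_i(t,x)-DW_i(t,x)\cdot\gamma_i\big]\nu(de),\\
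C^i_{u,v}W_i&=\int_E\big[W_i(t,x+\gamma_i)-W_i(t,x)\big]\rho(x,e)\nu(de).
\end{align*}
Luo, Li, Li and Wei \cite{LLLW} showed that the lower value of a zero-sum stochastic differential game solves \eqref{sys} in the viscosity sense. Their work extends that of Barles, Buckdahn and Pardoux \cite{BBP} and of Buckdahn, Hu and Li \cite{BHL}. In these papers a given solution is identified with the stochastic one under a two-sided bound of the form $\exp(A\log^2|x|)$. Some condition at infinity is unavoidable. However, a solution describing a cost or a price often comes with a sign and without a growth estimate.

Our aim is to decide whether a bound from one side is enough. For uniformly parabolic equations without jumps it is, by the theorems of Widder \cite{Wi} and Aronson \cite{Ar} and by the Krylov-Safonov theory \cite{KS}. The Harnack inequality bounds a positive solution by $e^{C|x|^2}$, and uniqueness holds in that class. Jumps destroy both halves of this argument. The local Harnack inequality can fail unless the jump kernels are suitably comparable \cite{Fo} (see \cite{CCTY} for switching systems). Moreover, the two-sided uniqueness class drops to the scale $e^{c|x|\log|x|}$ \cite{BCF,HKS}, far below the Gaussian one. The nonlocal Widder theorems known to us \cite{BPSV,BSV,GQSV} deal with a single linear equation with constant coefficients and use its heat kernel.

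We work under assumptions (H1)--(H3) of Section 2: uniform ellipticity, Lipschitz coefficients and data, bounded $b_i,\sigma_i,\gamma_i$, a time-independent $\gamma_i$, and couplings that are strictly increasing or absent. Our contribution has three parts.

(i) For every L\'evy measure, and with both players acting on all coefficients, a one-sided bounded solution of growth at most $\exp(Ce^{\varepsilon_0|x|})$ is the value of the game (Theorem \ref{thA}). On the way we prove a scale invariant Harnack inequality for global solutions in this class, without any comparability of the jump kernels (Theorem \ref{thH}). The Harnack constant improves itself by a fixed power at each jump, which explains the double exponential. We then compare the solution with a copy of itself dilated in time. This last step is modelled on Bernstein's theorem that absolutely monotone functions are analytic \cite{Be}.

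(ii) Suppose that $\nu$ is finite and that $\sigma_i$ is uncontrolled. Suppose also that the points from which the players can jump into a given ball of radius $r$ fill a volume $O(r^{n-d})$, with $d<2$. Then no growth condition is needed (Theorem \ref{thB}). The volume condition always holds when $n=1$.

(iii) For $d=2$ the conclusion fails, already for a convex Bellman equation with constant coefficients whose local part is the Laplacian (Theorem \ref{thC}). For $n\ge3$ there is such an example of doubly exponential growth. The conclusion also fails for a linear equation on the line if $\gamma$ depends on time (Theorem \ref{thD}). Murata \cite{Mu} obtained non-uniqueness of positive solutions from unbounded coefficients; here all coefficients are bounded.

We do not treat degenerate diffusions, and we do not determine the best $\varepsilon_0$. We also leave open whether (ii) extends to infinite $\nu$ or to controlled $\sigma_i$.

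Section 2 contains the assumptions and recalls the game. The Harnack inequality is proved in Section 3, the representation theorems in Section 4, and the counterexamples in Section 5. A H\"older estimate is postponed to the Appendix.

\section{Preliminaries}

\subsection{Notations and assumptions}

We write $\jb x=(1+|x|^2)^{1/2}$, and $\bar B_r(x)$ for a closed ball. Let $E=\R^l\setminus\{0\}$, and let $\nu$ be a measure on $E$ with $\int_E(1\wedge|e|^2)\nu(de)<\infty$. Fix $L\ge1$ and put $\kappa(e)=L(1\wedge|e|)$. All coefficients are Borel in $e$ and continuous in the other variables.

\begin{description}
\item[(H1)] $b_i$ and $\sigma_i$ are bounded by $L$ and $L$-Lipschitz in $x$, and $\sigma_i\sigma_i^*\ge L^{-1}I$. The function $\gamma_i$ does not depend on $t$, is bounded by $\kappa(e)$, and is $\kappa(e)$-Lipschitz in $x$.
\item[(H2)] $f_i(t,x,a,z,k,u,v)$ is $L$-Lipschitz in $(x,a,z,k)$, and $\Phi_i$ is Lipschitz. Moreover, $0\le\rho(x,e)\le\kappa(e)$, and $\rho$ is $\kappa(e)$-Lipschitz in $x$.
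\item[(H3)] $f_i$ is nondecreasing in $k$. There is a possibly empty set $J_i\subset\mathbf M\setminus\{i\}$ such that $f_i-L^{-1}a_j$ is nondecreasing in $a_j$ for $j\in J_i$, while $f_i$ does not depend on $a_j$ for $j\notin J_i\cup\{i\}$.
\end{description}

In Sections 3 and 4.1 and in the Appendix, the constants $c,C>0$ depend only on $n,m,L,\nu$, unless stated otherwise.

\begin{definition}\label{def}
A continuous function $\bW$ is a viscosity subsolution of \eqref{sys} if $W_i(T,\cdot)\le\Phi_i$ and the following holds for each $i$. Let $\phi\in C^{1,2}$ and $r>0$. Suppose that $W_i-\phi$ attains its maximum over $I\times\bar B_r(x)$ at $(t,x)$, where $I\subset(0,T)$ is an open interval. Then the left side of the $i$-th equation is nonnegative at $(t,x)$, once $W_i$ is replaced by $\phi$ in all derivatives and in the integrals over $\{\kappa\le r\}$. Supersolutions and solutions are defined in the usual way.

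We call $\bW$ \emph{one-sided bounded} if, for some $C_*$, either $W_i\ge-C_*\jb x$ for all $i$, or $W_i\le C_*\jb x$ for all $i$.
\end{definition}

Since the jumps are bounded, this notion of solution requires no growth condition. For functions of linear growth it is equivalent to the one in \cite{LLLW}; see \cite{BBP,BI}.

\subsection{The game and its value}

Take a Brownian motion $B$, a Poisson random measure $\mu$ with compensator $dt\,\nu(de)$, and Poisson processes $N(1),\dots,N(m-1)$ with a common intensity $\lambda$ such that $\lambda(m-1)T<1$. All of them are independent. Given $(t,x,i)$, the regime is $I_s=i+\sum_jj(N_s(j)-N_t(j))$ modulo $m$. For admissible controls $u,v$ one solves
\begin{align*}
dX_s&=b_{I_s}ds+\sigma_{I_s}dB_s+\int_E\gamma_{I_{s-}}(X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
-dY_s&=f_{I_s}\Big(s,X_s,\mathbf Y_s,Z_s,\int_EK_s(e)\rho(X_s,e)\nu(de),u_s,v_s\Big)ds\\
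&\qquad-Z_sdB_s-\sum_jH_s(j)dN_s(j)-\int_EK_s(e)\tilde\mu(ds,de),
\end{align*}
with $X_t=x$ and $Y_T=\Phi_{I_T}(X_T)$. The component $I_s$ of $\mathbf Y_s$ is $Y_s$, and the component $I_s+j$ is $Y_s+H_s(j)$. The lower value is
\[
W_i^*(t,x)=\essinf_\beta\esssup_uY_t^{t,x,i;u,\beta(u)},
\]
where $\beta$ ranges over the nonanticipative strategies of the minimizer. We use only the following result about the game.

\begin{theorem}[{\cite[Sections 3 and 4]{LLLW}}]\label{known}
Under {\rm(H1)--(H3)}, $\bW^*$ is deterministic, continuous and uniformly Lipschitz in $x$. It is the unique viscosity solution of \eqref{sys} of linear growth. The same holds for the upper value and the system with $\inf_v\sup_u$.
\end{theorem}

\begin{remark}\rm
Uniqueness is stated in \cite{LLLW} for the class $\exp(A\log^2|x|)$ and for $\gamma_i$ of linear growth. It does not hold in that generality, and we use only the standard case above. Indeed, let $g(s)=e^{-1/s}$, let derivatives of negative order denote iterated integrals from $0$, and let $0\ne\chi\in C_c^\infty(0,1)$. Put $W=e^t\sum_{k\in\mathbb Z}g^{(k)}(T-t)\chi(\log_2x-k)$ for $x>0$, and $W=0$ for $x\le0$. Then $\partial_tW+W(t,2x)-W(t,x)=0$ and $W(T,\cdot)=0$. Since $|g^{(k)}|\le C^k(k!)^2$ for $k\ge0$, the growth of $W$ is at most $\exp(C\log x\log\log x)$.
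\end{remark}

\section{Harnack inequality for global solutions}

For $\varepsilon_0>0$ we consider the growth condition
\begin{equation}\label{growth}
|\bW(t,x)|\le\exp\big(C_0e^{\varepsilon_0|x|}\big)\quad\text{on }[0,T]\times\R^n,\ \text{for some }C_0.
\end{equation}

\begin{theorem}\label{thH}
There are $\varepsilon_0,r_0,C>0$, depending only on $n,m,L,\nu$, with the following property. Assume {\rm(H1)--(H3)} and $f_i(t,x,0,0,0,u,v)\equiv0$. Let $\bW\ge0$ satisfy \eqref{growth} and solve the equations of \eqref{sys}, with arbitrary continuous terminal values. Then
\[
W_i(t,x)\le CW_i(t-r^2,y)\qquad\text{if }|x-y|\le r\le r_0,\quad 2r^2\le t\le T-2r^2.
\]
\end{theorem}

The preparations below do not require $f_i(t,x,0,0,0,u,v)$ to vanish, and they are used again in Section 4.

\subsection{Extremal inequalities}

Let $\bW$ be a solution, and let $C_*>0$ be such that $W_i\ge-C_*\jb x$ and $|f_i(t,x,0,0,0,u,v)|\le C_*\jb x$. We reverse time and set
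\begin{equation}\label{w}
w_i(t,x)=C_*^{-1}W_i(T-t,x)+2\jb x\ \ge\ \jb x.
\end{equation}
When the $\Phi_i$ are Lipschitz, we can enlarge $C_*$ so that also
\begin{equation}\label{init}
w_i(0,x)\le3\jb x.
\end{equation}
The function
\[
\vartheta(\tau)=1+\int_E\min\{1,\kappa^4/\tau^2\}\,d\nu,\qquad\tau>0,
\]
is continuous and nonincreasing. It is integrable near $0$, because $\int_0^\infty\min\{1,\kappa^4/\tau^2\}d\tau=2\kappa^2$. Hence $\tau\vartheta(\tau)\to0$ as $\tau\to0$. Moreover,
\[
\nu(\kappa>r)\le\vartheta(r^2),\qquad\int_{\kappa>r}\kappa\,d\nu\le C\vartheta(r^2)^{1/2},\qquad\vartheta(\tau/q)\le q^2\vartheta(\tau)\quad(q\ge1).
\]
Let $\M^\pm\phi$ be the Pucci operators of $D^2\phi$ with ellipticity constants $\Lambda^{-1},\Lambda$. Put $\omega(r)=\Lambda\int_{\kappa\le r}\kappa^2d\nu$ and
\begin{align*}
\N_r\phi(x)&=\sup_{0<|\xi|\le r}|\xi|^{-2}\big(\phi(x+\xi)-\phi(x)-D\phi(x)\cdot\xi\big)^+,\\
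\mathcal R_r\phi&=\omega(r)\N_r\phi+\Lambda\vartheta(r^2)^{1/2}|D\phi|+\Lambda\vartheta(r^2)|\phi|,\\
\mathcal I_r\phi&=\M^-\phi-\mathcal R_r(-\phi).
\end{align*}
The operator $\mathcal I_r$ is superadditive and positively homogeneous. The coupling and the large jumps are collected in
\[
(P_rw)_i(t,x)=\sum_{j\in J_i}w_j(t,x)+\sup_u\inf_v\int_{\kappa>r}w_i\big(t,x+\gamma_i(x,u,v,e)\big)\nu(de).
\]
This operator is monotone and positively homogeneous in $w$, nonincreasing in $r$, and independent of time. It has two further properties.
\begin{description}
\item[(P1)] Suppose that $w_j(s,y)\le Aw_j(t,y')$ for all $j$ whenever $|y-x|\le L$ and $|y-y'|\le(1+L)|x-x'|$. Then $(P_rw)_i(s,x)\le A(P_rw)_i(t,x')$.
\item[(P2)] If $r\le r'$, then $(P_rw)_i(t,x)\le(P_{r'}w)_i(t,x)+\vartheta(r^2)\max_{\bar B_{r'}(x)}w_i(t,\cdot)$.
\end{description}

\begin{lemma}\label{ext}
There is $\Lambda=\Lambda(n,m,L,\nu)\ge1$ with the following property. Let $r>0$, $0<t\le T$, and let $\phi\in C^{1,2}$ touch $w_i$ at $(t,x)$ on a cylinder $(t-\delta,t]\times\bar B_{2r}(x)$. Then, at $(t,x)$,
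\begin{align}
\partial_t\phi&\le\M^+\phi+\mathcal R_r\phi+\Lambda(P_rw)_i&&\text{if }\phi\ge w_i,\label{U}\\
\partial_t\phi&\ge\mathcal I_r\phi+\Lambda^{-1}(P_rw)_i&&\text{if }\phi\le w_i.\label{L}
\end{align}
\end{lemma}

\begin{proof}
By the usual penalization, it suffices to treat test functions as in Definition \ref{def}. For fixed $(u,v)$, write
\[
f_i(t,x,a,z,k,u,v)=f_i(t,x,0,0,0,u,v)+\sum_jc_ja_j+\zeta\cdot z+\zeta'k.
\]
Here $|c_i|,|\zeta|\le L$ and $0\le\zeta'\le L$, while $c_j\in[L^{-1},L]$ for $j\in J_i$ and $c_j=0$ for the remaining $j$. The expression in braces in \eqref{sys} is now linear. The terms produced by $2\jb x$ and by $C_*^{-1}f_i(t,x,0,0,0,u,v)$ are bounded by $C\jb x\le C\phi$. With $\pi=1+\zeta'\rho\in[1,1+L^2]$, the two integrals add up to
\begin{multline*}
\int_{\kappa\le r}\Big(\pi\big[\phi(x+\gamma_i)-\phi-D\phi\cdot\gamma_i\big]+\zeta'\rho\,D\phi\cdot\gamma_i\Big)d\nu\\
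-\int_{\kappa>r}\big(\pi\phi+D\phi\cdot\gamma_i\big)d\nu+\int_{\kappa>r}\pi\,w_i(x+\gamma_i)\,d\nu.
\end{multline*}
Consider the last integral together with $\sum_{j\in J_i}c_jw_j$. Their sum lies between $\Lambda^{-1}$ and $\Lambda$ times $\sum_{j\in J_i}w_j+\int_{\kappa>r}w_i(x+\gamma_i)d\nu$. All other terms together lie between $\mathcal I_r\phi$ and $\M^+\phi+\mathcal R_r\phi$. It remains to take $\sup_u\inf_v$.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{holder}
There are $r_0,\alpha\in(0,1]$ such that $r^2\vartheta(r^2)\le1$ for $r\le r_0$ and the following holds. Let $r\le r_0$ and $r^2\le t\le T$. Let $S$ be the maximum of $w_i+r^2(P_rw)_i$ over $[t-r^2,t]\times\bar B_{3r}(x)$. Then
\[
|w_i(t,y)-w_i(t,x)|\le CS\,(|y-x|/r)^\alpha\qquad\text{for }|y-x|\le r.
\]
\end{lemma}

For lower bounds we use the $C^2$ functions $h_\ell(z)=(1-|z|^2/\ell^2)_+^3$.

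\begin{lemma}\label{barrier}
{\rm(i)} Let $\Psi\ge0$ be a compactly supported $C^{1,2}$ function on $[t_1,t_2]\times\R^n$ with $\Psi(t_1,\cdot)\le w_i(t_1,\cdot)$. Suppose that at each point $\partial_t\Psi\le\mathcal I_r\Psi+\Lambda^{-1}(P_rw)_i$ for some $r>0$. Then $\Psi\le w_i$.

{\rm(ii)} There is $\beta$ such that, for all $\ell,r>0$ and $p\ge0$,
\[
\mathcal I_rh_\ell-p|Dh_\ell|\ge-\beta\big(\ell^{-2}+p^2+\vartheta(r^2)\big)h_\ell.
\]

{\rm(iii)} For $\ell\le r_0$ and $0\le t<t'\le T$,
\begin{equation}\label{prop}
w_i(t',x')\ge\exp\Big(-\frac{2\beta(t'-t)}{\ell^2}-\frac{\beta|x'-x|^2}{t'-t}\Big)\min_{\bar B_\ell(x)}w_i(t,\cdot).
\end{equation}
\end{lemma}

\begin{proof}
(i) A first contact of $(1-\varepsilon)e^{-\varepsilon t}\Psi$ with $w_i$ would contradict \eqref{L}.

(ii) Let $q=(1-|z|^2/\ell^2)_+$. Direct computation gives
\[
\ell^2\M^-h_\ell\ge24\Lambda^{-1}q-Cq^2,\qquad\ell|Dh_\ell|\le6q^2.
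\]
Convexity of $s\mapsto s_+^3$ gives $\ell^2\N_r(-h_\ell)\le3q^2$. Now absorb the terms in $q^2$ by Young's inequality.

(iii) Let $p=(x'-x)/(t'-t)$. Apply (i), with $r=\ell$, to the function
\[
\Psi(s,z)=e^{-\beta(2\ell^{-2}+|p|^2)(s-t)}\,h_\ell\big(z-x-(s-t)p\big)\min_{\bar B_\ell(x)}w_i(t,\cdot).\qedhere
\]
\end{proof}

\subsection{Self-improvement of the Harnack constant}

Put $Q_r^+(t,x)=[t+r^2,t+2r^2]\times\bar B_r(x)$.

\begin{proposition}\label{har}
There is $\varepsilon_0=\varepsilon_0(n,m,L,\nu)>0$ such that \eqref{growth} implies
\[
w_i(t,x)\le C\min_{Q_r^+(t,x)}w_i\qquad\text{for }r\le r_0,\quad2r^2\le t\le T-2r^2.
\]
If \eqref{init} holds, the condition $2r^2\le t$ can be replaced by $0\le t$.
\end{proposition}

\begin{proof}
Call $(t,r)$ admissible if it satisfies the conditions of the assertion being proved. Let $\mathcal H(R)$ be the supremum of $w_i(t,x)/\min_{Q_r^+(t,x)}w_i$ over all $i$, all admissible $(t,r)$ and all $|x|\le R$. By \eqref{w},
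\begin{equation}\label{apriori}
1\le\mathcal H(R)\le\max_i\max_{[0,T]\times\bar B_R}w_i<\infty.
\end{equation}
Fix such $i,t,r,x$. Put $w_*=\min_{Q_r^+(t,x)}w_i$ and $A=\mathcal H(R+L+3)$. Let $S$ be the maximum of $w_i+r^2(P_rw)_i$ over $[(t-r^2)^+,t]\times\bar B_{3r}(x)$, attained at $(t_1,x_1)$.

\emph{Step 1: $S\le CAw_*$.} The pair $(t_1,r/2)$ is admissible. Let $\ell=r/(2+2L)$. By the definition of $A$ and by (P1), on $[t_1+r^2/4,t_1+r^2/2]\times\bar B_\ell(x_1)$ we have
\[
w_i\ge w_i(t_1,x_1)/A,\qquad(P_rw)_i\ge g:=(P_rw)_i(t_1,x_1)/A.
\]
Apply Lemma \ref{barrier}(i), (ii) to $cg\,(s-t_1-r^2/4)h_\ell(z-x_1)$ with $c$ small. Combined with the first inequality, this gives
\[
w_i(t_1+r^2/2,\cdot)\ge cS/A\quad\text{on }\bar B_{\ell/2}(x_1).
\]
Every point of $Q_r^+(t,x)$ comes later by a time in $[r^2/2,3r^2]$ and lies within $4r$ of $x_1$. Thus \eqref{prop} yields $w_*\ge cS/A$.

\emph{Step 2: there is $k_0=k_0(n,m,L,\nu)>0$ such that}
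\begin{equation}\label{interp}
w_i(t,x)\le C\theta^{-k_0}w_*+C\theta^\alpha S\qquad\text{for all }0<\theta\le1/2.
\end{equation}
Suppose first that $t>\theta^2r^2$. By (P2), the maximum in Lemma \ref{holder} at the scale $\theta r$ is at most $2S$. Hence
\[
w_i(t,\cdot)\ge w_i(t,x)-C\theta^\alpha S\quad\text{on }\bar B_{\theta^2r}(x).
\]
By \eqref{prop}, a lower bound on $\bar B_\ell(x)$ passes to $\bar B_{2\ell}(x)$ after a time $\ell^2$, with the factor $e^{-6\beta}$. Double the radius until it exceeds $r/4$. This takes at most $\log_2\theta^{-2}$ steps and a total time less than $r^2/2$. One more use of \eqref{prop} gives \eqref{interp}.

The case $t\le\theta^2r^2$ occurs only when \eqref{init} is assumed. On $[0,t]\times\bar B_{3r}(x)$ consider
\[
\phi(s,y)=13\jb x+Sr^{-2}\big(|y-x|^2+C_1s\big).
\]
We have $\phi>w_i$ for $s=0$ and for $|y-x|\ge r$. At a first contact point, \eqref{U} would give $C_1Sr^{-2}\le CSr^{-2}$, which is false for large $C_1$. Hence $w_i(t,x)\le13\jb x+C_1\theta^2S$. Since $\jb x\le2w_*$, this gives \eqref{interp} again.

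\emph{Step 3.} Choose $\theta=\frac12A^{-1/(k_0+\alpha)}$ and put $\theta_0=k_0/(k_0+\alpha)<1$. Steps 1 and 2 give
\[
\mathcal H(R)\le C\,\mathcal H(R+L+3)^{\theta_0}.
\]
After $k$ iterations,
\[
\log\mathcal H(R)\le C+\theta_0^k\log\mathcal H\big(R+k(L+3)\big).
\]
Fix $\varepsilon_0$ with $\theta_0e^{\varepsilon_0(L+3)}<1$. By \eqref{apriori} and \eqref{growth}, the last term tends to $0$ as $k\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thH}:} Here any $C_*>0$ is allowed in \eqref{w}. Apply Proposition \ref{har}, multiply by $C_*$, and let $C_*\to0$.\hfill$\Box$

\section{Stochastic representation of one-sided bounded solutions}

From now on $\varepsilon_0$ is the constant of Proposition \ref{har}. The order of $\sup$ and $\inf$ plays no role in our proofs. Both theorems of this section therefore also hold for the upper value and the system with $\inf_v\sup_u$. Since $-\bW$ solves a system of that type, it suffices to treat solutions bounded from below.

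\subsection{The doubly exponential class}

\begin{theorem}\label{thA}
Assume {\rm(H1)--(H3)}. Every one-sided bounded viscosity solution of \eqref{sys} satisfying \eqref{growth} equals the lower value $\bW^*$.
\end{theorem}

In the next three statements we assume $T\le1$, \eqref{growth} and \eqref{init}. Let $0\le s<t\le T$. Join $(s,y)$ to $(t,x)$ by $k$ equal steps, where $k$ is the least integer not smaller than $\max\{r_0^{-2},2|x-y|^2/(t-s)\}$. Proposition \ref{har} with $2r^2=(t-s)/k$, followed by (P1), gives
\begin{equation}\label{gauss}
\begin{aligned}
w_i(s,y)&\le Ce^{C|x-y|^2/(t-s)}w_i(t,x),\\
(P_rw)_i(s,y)&\le Ce^{C|x-y|^2/(t-s)}(P_rw)_i(t,x)\quad\text{for all }r>0.
\end{aligned}
\end{equation}
The next two lemmas bound $w$ from below and from above by time integrals of $P_rw$.

\begin{lemma}\label{tail}
Fix $i$, $x$ and $t\in(0,T]$. Put $\tau_k=4^{-k}t$ and $g_k=(P_{\sqrt{\tau_k}}w)_i(t-\tau_k,x)$. Then $\sum_{k\ge0}\tau_kg_k\le Cw_i(t,x)$.
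\end{lemma}

\begin{proof}
Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $0\le s<t$ put $\tau=t-s$, $r=\sqrt\tau$ and
\[
\Psi(s,z)=c\,e^{-\beta\int_\tau^t\vartheta}\sum_{k=0}^N\tau_kg_k\,\zeta(\tau/\tau_k)\,e^{\beta\tau/\tau_k}\,h_{\sqrt{\tau_k}}(z-x).
\]
Then $\Psi(0,\cdot)=0$. By Lemma \ref{barrier}(ii) and superadditivity,
\[
\partial_s\Psi-\mathcal I_r\Psi\le cC\sum_kg_k\mathbf 1_{\{\tau_k/4\le\tau\le\tau_k/2,\ |z-x|^2\le\tau_k\}}.
\]
These sets are disjoint. On the $k$-th one, \eqref{gauss} and $r\le\sqrt{\tau_k}$ give $g_k\le C(P_rw)_i(s,z)$. For small $c$, Lemma \ref{barrier}(i) yields $\Psi\le w_i$. Let $s\uparrow t$ at $z=x$, and then let $N\to\infty$.
\end{proof}

\begin{lemma}\label{upper}
There is $a_0\in(0,1]$ with the following property. Fix $i$, $x$ and $s\in(0,T]$. For $0<\tau\le s$ and $y\in\R^n$ write
\[
\varrho=|y-x|/\sqrt\tau,\qquad r=\sqrt\tau/(1+\varrho).
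\]
Suppose that $\max_{[0,s]}w_i(\cdot,y)=o\big(e^{a_0|y-x|^2/(2s)}\big)$ as $|y|\to\infty$, and that
\begin{equation}\label{source}
\big[\vartheta(r^2)w_i+(P_rw)_i\big](s-\tau,y)\le G(\tau)\,e^{a_0\varrho^2/2}
\end{equation}
for a positive continuous function $G$ on $(0,s]$. Then
\[
w_i(s,x)\le C\jb x+C\int_0^sG(\tau)\,d\tau.
\]
\end{lemma}

\begin{proof}
For positive $\phi$ put
\[
\mathcal S\phi=\M^+\phi+\omega(r)\N_r\phi+\Lambda|D\phi|^2/\phi.
\]
At each fixed $(\tau,y)$ this expression is convex and positively homogeneous in $\phi$. For $\tau\le\varsigma\le s$ let
\[
\mathcal E_\varsigma(\tau,y)=\exp\Big(\frac{a_0|y-x|^2}{\varsigma+\tau}+\beta_0\frac{\varsigma-\tau}{\varsigma}\Big).
\]
If $|y'-y|\le r$, then $|y'-x|^2\le|y-x|^2+3\tau$, and so $\mathcal E_\varsigma(\tau,y')\le e^3\mathcal E_\varsigma(\tau,y)$. Consequently,
\[
\mathcal S\mathcal E_\varsigma\le C\Big(\frac{a_0^2|y-x|^2}{(\varsigma+\tau)^2}+\frac1\varsigma\Big)\mathcal E_\varsigma\le-\partial_\tau\mathcal E_\varsigma,
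\]
once $a_0$ is small and $\beta_0$ is large. Define
\[
\Psi(\tau,y)=C_1\jb x\,\mathcal E_s(\tau,y)+3\Lambda\int_\tau^sG(\varsigma)\mathcal E_\varsigma(\tau,y)\,d\varsigma.
\]
Then $-\partial_\tau\Psi\ge\mathcal S\Psi+3\Lambda G(\tau)e^{a_0\varrho^2/2}$.

For large $C_1$, \eqref{init} gives $\Psi(s,\cdot)>w_i(0,\cdot)$. By hypothesis, $\Psi(\tau,y)>w_i(s-\tau,y)$ for large $|y|$, uniformly in $\tau$. Suppose that a first contact occurs as $\tau>0$ decreases. At the contact point $\Psi=w_i$. Using \eqref{U} and $\vartheta^{1/2}|D\Psi|\le|D\Psi|^2/\Psi+\vartheta\Psi$, we get
\[
-\partial_\tau\Psi\le\mathcal S\Psi+2\Lambda\big[\vartheta(r^2)w_i+(P_rw)_i\big].
\]
This contradicts \eqref{source}. Thus $w_i(s-\tau,x)\le\Psi(\tau,x)$, and we let $\tau\to0$.
\end{proof}

We now compare $w(s,\cdot)$ with $w(Ks,\cdot)$. Slowing time by the factor $K$ gains a factor $K$ at each jump, whereas the two lemmas lose only a constant.

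\begin{proposition}\label{lin}
There is $s_0\in(0,T]$ such that $w_i(s,x)\le C\jb x$ for all $s\le s_0$, $x\in\R^n$ and $i\in\mathbf M$.
\end{proposition}

\begin{proof}
The numbers $K\ge16$ and $s_0\le T/K$ will be chosen below; the constants $C$ do not depend on them. Suppose that, for some $A_1\ge0$ and $A_2>0$,
\begin{equation}\label{ind}
w_j(s,y)\le A_1\jb y+A_2w_j(Ks,y)\qquad\text{for all }j,\ y\text{ and }s\le s_0.
\end{equation}
By \eqref{gauss} this holds with $(A_1,A_2)=(0,C)$.

Fix $i$, $x$ and $s\in(0,s_0]$, and put $t=Ks$. We use the notation of Lemmas \ref{tail} and \ref{upper}. Given $\tau\in(0,s]$, choose $k=k(\tau)$ with $4\tau_k<K\tau\le16\tau_k$, and put $r'=\sqrt{\tau_k}$. Then $r\le\sqrt\tau\le r'$. By (P2), the left side of \eqref{source} is at most
\[
(P_{r'}w)_i(s-\tau,y)+2(1+\varrho)^4\vartheta(\tau)\max_{\bar B_{r'}(y)}w_i(s-\tau,\cdot).
\]
Since $P_{r'}$ is monotone and does not depend on time, \eqref{ind} and \eqref{gauss} give
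\begin{align*}
(P_{r'}w)_i(s-\tau,y)&\le CA_1\vartheta(\tau)\jb y+A_2(P_{r'}w)_i(t-K\tau,y)\\
&\le CA_1\vartheta(\tau)\jb y+CA_2e^{C\varrho^2/K}g_k,\\
\max_{\bar B_{r'}(y)}w_i(s-\tau,\cdot)&\le CA_1\jb y+CA_2e^{C\varrho^2/K}w_i(t,x).
\end{align*}
Also $\jb y\le(1+\varrho)\jb x$. So, for large $K$, \eqref{source} holds for every continuous majorant $G$ of
\[
C\vartheta(\tau)\big(A_1\jb x+A_2w_i(t,x)\big)+CA_2\,g_{k(\tau)}.
\]
We choose $G$ so that its integral is at most twice that of this function. For large $K$, the growth hypothesis of Lemma \ref{upper} also follows from \eqref{gauss}. By Lemma \ref{tail},
\[
\int_0^sg_{k(\tau)}\,d\tau\le\frac{16}K\sum_k\tau_kg_k\le\frac CKw_i(t,x).
\]
Lemma \ref{upper} therefore gives, with a structural constant $C_2$,
\[
w_i(s,x)\le C_2\Big(1+A_1\int_0^{s_0}\vartheta\Big)\jb x+C_2A_2\Big(\frac1K+\int_0^{s_0}\vartheta\Big)w_i(Ks,x).
\]
Fix $K\ge4C_2$ large enough for the preceding steps, and then fix $s_0$ with $C_2\int_0^{s_0}\vartheta\le1/4$. Then \eqref{ind} for $(A_1,A_2)$ implies \eqref{ind} for $(C_2+A_1/2,\,A_2/2)$. Iterating, we obtain $w_i(s,x)\le2C_2\jb x$.
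\end{proof}

\noindent\textbf{Proof of Theorem \ref{thA}:} Let $t_*$ be the least time such that $\bW=\bW^*$ on $[t_*,T]\times\R^n$, and suppose that $t_*>0$. Then $\bW(t_*,\cdot)$ is Lipschitz. So we may apply Proposition \ref{lin} on an interval of length at most $1$ with terminal time $t_*$. It shows that $\bW$ has linear growth on $[t_*-s_0,t_*]\times\R^n$. By Theorem \ref{known}, $\bW=\bW^*$ there, which contradicts the choice of $t_*$.\hfill$\Box$

\subsection{Solutions of arbitrary growth}

The following condition measures how well the jumps can be aimed.

\begin{description}
\item[(H4)$_d$] There is a constant $C$ such that, for all $i$, $e$, $y$ and $0<r\le1$,
\[
\big|\{x:\ x+\gamma_i(x,u,v,e)\in\bar B_r(y)\text{ for some }(u,v)\in U\times V\}\big|\le Cr^{n-d}.
\]
\end{description}

\begin{theorem}\label{thB}
Assume {\rm(H1)--(H3)}, and {\rm(H4)$_d$} for some $d\in[0,2)$. Assume also that $\nu(E)<\infty$ and that the $\sigma_i$ do not depend on $(u,v)$. Then $\bW^*$ is the only one-sided bounded viscosity solution of \eqref{sys}.
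\end{theorem}

\begin{remark}\rm
Since the jumps are bounded, (H4)$_n$ always holds. Thus the condition is void for $n=1$. For general $n$, suppose that
\[
|x+\gamma_i(x,u,v,e)-x'-\gamma_i(x',u,v,e)|\ge c|x-x'|.
\]
Then (H4)$_0$ holds if $\gamma_i$ is uncontrolled or if $U\times V$ is finite. More generally, (H4)$_d$ holds if $\gamma_i$ is uniformly Lipschitz in $(u,v)$ and $U\times V$ can be covered by $Cr^{-d}$ balls of radius $r$.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{thB}:} In this proof, constants may depend on all the data and on $\bW$. Let $w$ satisfy \eqref{w} and \eqref{init}. It suffices to show that $w_i\le Ce^{C|x|^2}$ on $[0,T_1]\times\R^n$ for some $T_1>0$. Proposition \ref{lin} then applies, and we conclude as in the proof of Theorem \ref{thA}. Write $p_s(x)=(4\pi s)^{-n/2}e^{-|x|^2/(4s)}$.

\emph{Step 1: an integral inequality.} As $\nu$ is finite, we may let $r\to0$ in Definition \ref{def} and regard the nonlocal terms as given continuous functions. Thus $w_i$ is a viscosity solution of
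\[
\partial_tw_i=\tfrac12\tr(\sigma_i\sigma_i^*D^2w_i)+F_i(t,x,Dw_i),
\]
where $F_i$ is continuous and uniformly Lipschitz in its last argument. By \cite{CKS}, $w_i$ is a strong solution, in $W^{1,2}_{p,\rm loc}$ for every finite $p$. The linearization in Lemma \ref{ext} shows that, for a suitable $C_1$, the function $\psi_i=F_i(t,x,0)+C_1w_i$ satisfies
\begin{equation}\label{psi}
0\le\psi_i\le C\sum_jw_j+C\int_E\mathcal T_{i,e}w_i\,\nu(de),
\end{equation}
where $\mathcal T_{i,e}\phi(x)=\sup_{u,v}\phi(x+\gamma_i(x,u,v,e))$.

Since $\sigma_i$ is Lipschitz, $w_i$ solves a linear equation in divergence form with bounded measurable coefficients and source $\psi_i$. By \cite{Ar}, its fundamental solution has two-sided Gaussian bounds, and nonnegative solutions of the homogeneous equation are determined by their initial values. By the maximum principle, $w_i$ dominates the potential of $\psi_i\mathbf 1_{B_R}$ for every $R$. Hence $w_i$ minus the potential of $\psi_i$ is a nonnegative solution of the homogeneous equation, with initial value $w_i(0,\cdot)$. The upper Gaussian bound now gives
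\begin{equation}\label{duh}
w_i(t,x)\le C\jb x+C\int_0^t\big(p_{Cs}*\psi_i(t-s,\cdot)\big)(x)\,ds.
\end{equation}
Let $(\mathrm E_p)$ be the statement that, for some $\chi,T_1>0$ and all $i$, we have $e^{-\chi|x|^2}\psi_i\in L^p((0,T_1)\times\R^n)$. The lower Gaussian bound and $w_i(T/2,0)<\infty$ give $(\mathrm E_1)$.

\emph{Step 2: a maximal inequality.} Let $\phi\ge0$, $1\le p\le q\le\infty$, and let $s$ be small. Partition $\R^n$ into cubes $Q$ of side $\sqrt s$. On each of them,
\[
\sup_Qp_s*\phi\le C\inf_Qp_{2s}*\phi.
\]
By (H4)$_d$, the points from which $Q$ can be reached by a jump with mark $e$ have volume at most $Cs^{-d/2}|Q|$. Summing over $Q$ (for $q=\infty$ the first inequality below is obvious), we get
\begin{equation}\label{max}
\|\mathcal T_{i,e}(p_s*\phi)\|_q\le Cs^{-\frac d{2q}}\|p_{2s}*\phi\|_q\le Cs^{-\frac d2-\frac n2\left(\frac1p-\frac1q\right)}\|\phi\|_p.
\end{equation}

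\emph{Step 3: a finite bootstrap.} Assume $(\mathrm E_p)$, and put $\tilde\psi_i=e^{-\chi|x|^2}\psi_i$. After decreasing $T_1$, \eqref{duh} gives
\[
w_i\le C\jb x+Ce^{2\chi|x|^2}\Xi_i,\qquad\Xi_i(t,\cdot)=\int_0^tp_{C's}*\tilde\psi_i(t-s,\cdot)\,ds.
\]
Let $0\le\frac1p-\frac1q<\frac{2-d}{n+2}$. By \eqref{max} and Young's inequality in time, $\Xi_i$ and $\mathcal T_{i,e}\Xi_i$ are bounded in $L^q((0,T_1)\times\R^n)$, uniformly in $e$. Then \eqref{psi} gives $(\mathrm E_q)$, with $3\chi$ in place of $\chi$. As $d<2$, we reach $(\mathrm E_\infty)$ in finitely many steps. A last use of \eqref{duh} gives the Gaussian bound on $w$.\hfill$\Box$

\section{Counterexamples}

The examples are scalar. They give systems of any size, by taking identical components and $f_i=0$. In both of them the value of the game is zero.

\subsection{Controlled jumps}

For a compact set $U\subset\R^n$, consider
\begin{equation}\label{bell}
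\partial_tW+\Delta W+\max_{u\in U}\big[W(t,x+u)-W(t,x)\big]=0,\qquad W(T,\cdot)=0.
\end{equation}
This is \eqref{sys} with $\nu$ a unit mass on the unit sphere, $b=u$, $\gamma=(1\wedge|e|)u$ and $\sigma=\sqrt2I$. Assumptions (H1)--(H3) hold.

\begin{theorem}\label{thC}
{\rm(i)} Let $n\ge2$. There is a countable compact set $U$, contained in a plane, such that \eqref{bell} has a classical solution with $W>0$ for $t<T$. In particular, Theorem \ref{thB} is false for $d=2$.

{\rm(ii)} Let $n\ge3$. There is a countable compact set $U$ for which \eqref{bell} has such a solution with $W\le\exp(Ce^{2|x|})$. In particular, $\varepsilon_0$ cannot be replaced by an arbitrary constant in Theorem \ref{thA}.
\end{theorem}

The set $U$ consists of finer and finer nets. The $k$-th net lets the controller jump from a small ball into a much smaller one. The next jump has to come before the Brownian motion leaves that ball, so extra time is of almost no use.

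\begin{proof}
We may add dummy variables, so it suffices to prove (i) for $n=2$ and (ii) for $n=3$. Note that a compact planar set $U$ satisfies (H4)$_2$. Put
\[
\mathcal T\phi(x)=\sup_{u\in U}\phi(x+u),\qquad\mathcal Dg(t,\cdot)=\int_0^tp_s*g(t-s,\cdot)\,ds.
\]
We shall solve $w=\mathcal D\mathcal Tw$ and take $W(t,x)=e^{t-T}w(T-t,x)$.

\emph{Step 1: the set $U$.} The kernel $G=\int_0^\infty e^{-2s}p_s\,ds$ is radially decreasing and has integral $1/2$. Since $n\le3$, it lies in $L^2$, so $G*G$ is bounded. Let
\[
\mu_r=\mathbf 1_{B_r}/|B_r|,\qquad G_r=G*\mu_r.
\]
Then $\max G_r=G_r(0)\to\infty$ as $r\to0$. For $r\le1$, the inequality $\mu_r\le Cp_{r^2}$ gives $G_r\le C_GG$.

Let $\be$ be a unit vector, and put $\epsilon_k=2^{-k-2}$ and $t_k=2^{-k}T$ for $k\ge1$. We shall choose radii $r_1\le1/4$ and $r_{k+1}\le r_k/2$. Write $\ell_k=G_{r_k}(0)$. Let $\Gamma_k$ be a finite subset of $B_{(1-\epsilon_k)r_k}$ such that every point of this ball is at distance less than $\epsilon_{k+1}r_{k+1}$ from $\Gamma_k$. We can take $\#\Gamma_k\le C(\epsilon_{k+1}r_{k+1})^{-n}$. The set $F_k=\bigcup_{j<k}\Gamma_j$ and the number
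\[
N_k=1+C_G\big(G(\epsilon_kr_k\be)+\#F_k\big)
\]
depend only on $r_1,\dots,r_k$. We can therefore choose the radii successively so that
\begin{equation}\label{choice}
\epsilon_k\ell_k\ge t_{k+1}^{-n/2},\qquad\ell_{k+1}|B_{r_k}|\ge2^kN_k.
\end{equation}
Set $\Gamma=\{0\}\cup\bigcup_k\Gamma_k$ and $U=\be+\Gamma$. Define $c_1=1$ and $c_{k+1}=c_k/(\ell_{k+1}|B_{r_k}|)$. Then $c_{k+1}N_k\le2^{-k}$.

\emph{Step 2: a supersolution.} For a constant $A>0$ let
\[
\overline w(x)=A+\sum_{k\ge1}c_kG_{r_k}(x-k\be).
\]
This function is locally bounded. We claim that
\begin{equation}\label{net}
\sup_{\xi\in\Gamma}G_{r_{k+1}}(y+\xi)\le\ell_{k+1}\mathbf 1_{B_{r_k}}(y)+\psi_k(y),
\end{equation}
where
\[
\psi_k(y)=C_G\Big(G(\epsilon_kr_k\be)+\sum_{\xi\in F_k}G(y+\xi)\Big).
\]
This is clear if $|y|<r_k$ or $\xi\in F_k$. In the remaining case $|\xi|\le(1-\epsilon_k)r_k$, so $|y+\xi|\ge\epsilon_kr_k$. By \eqref{net},
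\[
\mathcal T\overline w(x)\le A+\ell_1+\sum_{k\ge1}\big(c_k\mu_{r_k}+c_{k+1}\psi_k\big)(x-k\be),
\]
and the right side belongs to $L^1+L^\infty$. Since $\|G*\psi_k\|_\infty\le CN_k$, we obtain
\[
G*\mathcal T\overline w\le\frac{A+\ell_1}2+C+\sum_kc_kG_{r_k}(\cdot-k\be)\le\overline w
\]
for large $A$. Hence $\mathcal D\mathcal T(e^{2t}\overline w)\le e^{2t}\overline w$.

\emph{Step 3: a subsolution.} Let
\[
\underline w(t,x)=\sum_{k\ge1}M_k\mathbf 1_{\{t>t_k,\ |x-k\be|<\epsilon_kr_k\}},\qquad M_k=c_k\ell_k\prod_{j\ge k}(1-2\epsilon_j)^{n+1}>0.
\]
We use the inequality $\int_{B_{\theta r}}g\ge\theta^n\int_{B_r}g$, valid for radially decreasing $g\ge0$ and $0<\theta\le1$. It gives $G_{r_k}\ge(1-\epsilon_k)^n\ell_k$ on $B_{\epsilon_kr_k}$, and so $\underline w\le\overline w$.

By the net property, $\mathcal T\underline w\ge M_{k+1}$ when $t>t_{k+1}$ and $|x-k\be|<(1-\epsilon_k)r_k$. Let $t>t_k=2t_{k+1}$ and $|x-k\be|<\epsilon_kr_k$. Using \eqref{choice}, we get
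\begin{align*}
\mathcal D\mathcal T\underline w(t,x)&\ge M_{k+1}\int_0^{t_{k+1}}\!\!\int_{B_{(1-2\epsilon_k)r_k}}p_s(y)\,dy\,ds\\
&\ge M_{k+1}(1-2\epsilon_k)^n|B_{r_k}|\big(\ell_k-t_{k+1}^{-n/2}\big)\\
&\ge M_{k+1}(1-2\epsilon_k)^{n+1}|B_{r_k}|\,\ell_k=M_k.
\end{align*}
Thus $\underline w\le\mathcal D\mathcal T\underline w$.

\emph{Step 4: the solution.} The iterates $(\mathcal D\mathcal T)^j\underline w$ increase to a function $w\le e^{2t}\overline w$. Both operators commute with increasing limits, so $w=\mathcal D\mathcal Tw$. The source $\mathcal Tw$ is locally bounded, and it is dominated by a function of $x$ in $L^1+L^\infty$. Hence $w$ is locally H\"older continuous on $[0,T]\times\R^n$, and $w(0,\cdot)=0$. Then $\mathcal Tw$ is locally H\"older continuous too, so $w$ is a classical solution. Since $w\ge\mathcal D\mathcal T\underline w$ and $t_k\to0$, it is positive for $t>0$.

Finally, let $n=3$. Then $\ell_k$ is comparable to $1/r_k$, and $N_k\le Ck(\epsilon_kr_k)^{-3}$. So \eqref{choice} holds with $r_{k+1}=r_k^7$, provided $r_1$ is small. With this choice $\log\ell_k\le C7^k$. As $7<e^2$, we obtain $\overline w\le\exp(Ce^{2|x|})$.
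\end{proof}

\subsection{Time-dependent jumps}

In Theorems \ref{thA} and \ref{thB}, the coefficients $b_i$, $\sigma_i$ and $f_i$ may depend on time. The jump coefficient may not.

\begin{theorem}\label{thD}
There is a bounded continuous function $\gamma$ on $[0,T]\times\R$, uniformly Lipschitz in $x$, such that
\[
\partial_tW+W_{xx}+W\big(t,x+\gamma(t,x)\big)+W\big(t,x-\gamma(t,x)\big)-2W=0,\qquad W(T,\cdot)=0,
\]
has a classical solution with $0<W\le Ce^{x^2/4}$ for $t<T$.
\end{theorem}

\begin{proof}
Reverse time. Put $p=T/t\ge1$ and
\[
g_q(t,x)=e^{-q^2(T+1-t)}\cosh(qx),\qquad w=\int_p^\infty g_q\,dq.
\]
Then $0<w\le Ce^{x^2/4}$, and $w\to0$ locally uniformly as $t\to0$. Also $\partial_tw-w_{xx}=p^2g_p/T$. The function
\[
\Xi(t,x,y)=w(t,x+y)+w(t,x-y)-2w(t,x)=2\int_p^\infty g_q\,(\cosh qy-1)\,dq
\]
increases from $0$ to $\infty$ for $y\ge0$. Define $\gamma(t,x)>0$ by $\Xi(t,x,\gamma)=p^2g_p/T$. Then $w$ solves the equation.

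Restricting the integral to $[p,p+1/p]$ gives $\cosh(p\gamma)-1\le Cp^3$. Hence $\gamma\le C(1+\log p)/p$. So $\gamma$ is bounded, and it extends continuously by $0$ at $t=0$.

Let $\Xi_1=2\int_p^\infty q\,g_q(\cosh q\gamma-1)\,dq$. At $y=\gamma$ we have
\[
\partial_y\Xi\ge\Xi_1,\qquad|\partial_x\Xi|\le\Xi_1,\qquad|\partial_x(p^2g_p/T)|\le p\,\Xi\le\Xi_1.
\]
Implicit differentiation gives $|\partial_x\gamma|\le2$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{holder}}

H\"older estimates for diffusions perturbed by jumps are known in related settings; see \cite{Fo,Mo}. We derive the version needed here from the following two results on local equations. Let
\[
Q^-=(-1,-\tfrac12)\times B_1,\qquad Q^+=[-\tfrac14,0]\times\bar B_1,\qquad p=n+2.
\]
\begin{description}
\item[(F1)] \cite{Wa,DKL} There is $\alpha_0\in(0,1)$ with the following property. Let $\chi\in C^{\alpha_0/2,\alpha_0}\cap L^p$ on $[-1,0]\times\R^n$ vanish near $s=-1$. Then the problem $\partial_s\phi=\M^\pm\phi+\chi$, $\phi(-1,\cdot)=0$, has a unique bounded solution. It satisfies
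\[
\|\phi\|_{C^{1+\alpha_0/2,2+\alpha_0}}\le C\|\chi\|_{C^{\alpha_0/2,\alpha_0}},\qquad\|\phi\|_\infty+\|\phi\|_{W^{1,2}_p}\le C\|\chi\|_p.
\]
\item[(F2)] (\cite{Kr}, after a covering argument.) Let $\phi\ge0$ be of class $C^{1,2}$ on $[-1,0]\times\R^n$, with $\partial_s\phi-\M^-\phi=\chi\ge0$. If $|\{\chi\ge1\}\cap Q^-|\ge|Q^-|/4$, then $\phi\ge c_0$ on $Q^+$, where $c_0=c_0(n,\Lambda)>0$.
\end{description}
Define the subadditive operator $\N\phi=|D\phi|+\N_\infty\phi+\N_\infty(-\phi)$.

\medskip
\noindent\emph{Step 1: a barrier.} We show that there are $\eta,c_1\in(0,1)$ with the following property. For every open $F\subset Q^-$ with $|F|\ge|Q^-|/2$, there is $\phi\in C^{1,2}([-1,0]\times\R^n)$ such that
\begin{gather}
\phi\le1-c_1|y|,\qquad\phi(-1,\cdot)<0,\qquad\phi\ge c_1\ \text{ on }Q^+,\label{b1}\\
\partial_s\phi\le\M^-\phi-\eta\N\phi-c_1\qquad\text{outside }F.\label{b2}
\end{gather}
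By Taylor's formula, $\N$ is bounded from $C^{1+\alpha_0/2,2+\alpha_0}$ to $C^{\alpha_0/2,\alpha_0}$. By Morrey's inequality, $(\N_\infty(\pm\phi))^{n+1}$ is at most a constant times the spatial maximal function of $|D^2\phi|^{n+1}$. So $\N$ is also bounded from $W^{1,2}_p$ to $L^p$.

Choose $\chi\in C_c^\infty(F)$ with $0\le\chi\le1$ and $|\{\chi=1\}|\ge|Q^-|/4$. With zero initial values, solve
\[
\partial_s\phi_0=\M^-\phi_0+\chi,\qquad\partial_s\phi_{j+1}=\M^+\phi_{j+1}+\eta\N\phi_j\quad(j\ge0).
\]
All $\phi_j$ are nonnegative and $\phi_0\le1$. By (F2), $\phi_0\ge c_0$ on $Q^+$. By (F1) we can fix $\eta$, independently of $F$, so that $\sum_j\phi_j$ converges absolutely in $C^{1+\alpha_0/2,2+\alpha_0}$ and $\sum_{j\ge1}\|\phi_j\|_\infty\le c_0/2$. Then $\tilde\phi=\phi_0-\sum_{j\ge1}\phi_j$ satisfies
\[
\partial_s\tilde\phi\le\M^-\tilde\phi-\eta\N\tilde\phi+\chi.
\]
Put $C_1=1+\sup(\M^+\jb y+\N\jb y)$. For small $c_1$, the function $\phi=\tilde\phi-c_1(\jb y+C_1(s+1))$ satisfies \eqref{b1} and \eqref{b2}.

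\medskip
\noindent\emph{Step 2: rescaling.} Choose $r_0\le1$ so that $\omega(r)\le\eta$ and $\Lambda r\vartheta(r^2)^{1/2}\le\eta$ for $r\le r_0$. On $[-1,0]\times\bar B_3$ let
\[
z(s,y)=w_i(t+r^2s,x+ry)/S\in[0,1].
\]
Suppose that $\phi$ touches $z$ or $-z$ from below at a point with $s>-1$ and $|y|\le1$, the touching being on all of $\bar B_3$ up to time $s$. By Lemma \ref{ext}, at that point
\begin{equation}\label{resc}
\partial_s\phi\ge\M^-\phi-\eta\N\phi-2\Lambda.
\end{equation}

\medskip
\noindent\emph{Step 3: decay of the oscillation.} Put
\[
R=8/c_1,\qquad q=1-c_1/3,\qquad C_2=7\Lambda/c_1,\qquad Z_k=[-R^{-2k},0]\times\bar B_{3\wedge R^{1-k}}.
\]
We prove that $\osc_{Z_k}z\le C_2q^k$ for all $k\ge0$. This gives the lemma, with $\alpha=\log(1/q)/\log R$.

The bound is trivial for $k=0,1$. Assume that it holds up to some $k\ge1$, and set
\[
\hat z(s,y)=\frac3{C_2q^k}\Big(z(R^{-2k}s,R^{-k}y)-\min_{Z_k}z\Big),\qquad-1\le s\le0,\quad|y|\le3R^k.
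\]
For one of the two functions $\tilde z=\hat z$ and $\tilde z=3-\hat z$, the open set $F=\{\tilde z>1\}\cap Q^-$ has measure at least $|Q^-|/2$. Let $\phi$ be the barrier for this $F$.

We have $\tilde z\ge0$ for $|y|\le R$. For $R^j\le|y|\le R^{j+1}$ with $1\le j\le k$, the induction hypothesis and \eqref{b1} give
\[
\tilde z\ge-3q^{-j}\ge-3\cdot2^j>1-8^j\ge\phi.
\]
Thus $\phi<\tilde z$ at $s=-1$, for $|y|\ge R$, and on $F$. At a first contact point, \eqref{resc} would give, after rescaling,
\[
\partial_s\phi\ge\M^-\phi-\eta\N\phi-\frac{6\Lambda}{C_2(qR^2)^k}>\M^-\phi-\eta\N\phi-c_1.
\]
This contradicts \eqref{b2}. Hence $\tilde z\ge c_1$ on $Q^+$, which contains the rescaled $Z_{k+1}$. Since $\tilde z\le3$ there, $\osc_{Z_{k+1}}z\le C_2q^{k+1}$.\hfill$\Box$

\end{document}
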